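# Near-Optimal Acceleration of Federated Learning with Stateless Clients by Nested Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead momentum is used in federated learning to speed up training when only a few stateless clients take part in each round. For general convex losses, existing proofs of acceleration need large cohorts, passes over the whole population, or strong conditions on the gradient noise. We prove acceleration without these requirements. Let $\kappa$ be the condition number, and suppose that no client has more than $\tilde\kappa$ times the curvature of the global loss. Our method draws fresh clients from a possibly infinite population and needs $\sqrt{\kappa\tilde\kappa}\,\kappa^{o(1)}$ of them, up to logarithms of the accuracy and a statistical term of optimal order. This matches known lower bounds up to the subpolynomial factor, and extends to all smooth strongly convex losses a rate established for least squares. The method nests lookahead iterations at several proximal scales. Its analysis rests on a dimension-free concentration inequality for gradient differences over sublevel sets of the loss.

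## 1. Introduction

Federated learning [1] trains one model on data held by many clients. In cross-device applications, a round involves a very small fraction of the clients, and a client may never return. A practical method can therefore rely neither on client memory nor on visiting everyone.

FedACG, proposed by Kim, Kim and Han [2], is designed for this regime. Its server broadcasts a model extrapolated along the global momentum, and its stateless clients are regularized toward that point. It performs well at participation rates of 1–5%. Its convergence theorem, which concerns non-convex losses, does not show an acceleration.

Whether lookahead can accelerate at low participation is unclear even for convex losses. With $S$ clients per round, accelerated minibatch SGD needs about $\sqrt\kappa+\kappa/S$ rounds [3], so it contacts as many clients as SGD without momentum. For least squares, Jain et al. [4] reduce the number of samples to $\sqrt{\kappa\tilde\kappa}$, where $\tilde\kappa\le\kappa$ is a statistical condition number, and they leave more general problems open. Their analysis measures noise in the norm of the inverse Hessian. A general convex loss has no such fixed norm, since its curvature can change by a factor $\kappa$ over a short distance.

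We answer the question with Federated optimization with Nested LookAhead (FedNLA). It measures noise against sublevel sets of the loss, and runs the server update of FedACG recursively so that errors are corrected at the scale where they arise. Our contributions are as follows.

- We prove that FedNLA needs $\kappa^{o(1)}\big(\sqrt\kappa+\sqrt{\kappa\tilde\kappa}/S\big)$ rounds, up to logarithms of the accuracy and a statistical term. We assume no quadratic structure, Hessian continuity, interpolation, or bound on the dimension or population size.
- We show that about $\tilde\kappa\log\kappa$ clients estimate a gradient difference accurately over an entire sublevel set, in any dimension.
- FedNLA uses stateless, anonymous clients and only their averaged replies. The server stores $O(\log\log\kappa)$ vectors.

Section 2 reviews earlier work, Section 3 presents the method and its guarantees, and Section 4 concludes. The proofs are in Section A.

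## 2. Related Work

For smooth convex losses, Woodworth and Srebro [3] obtain the rate $\sqrt\kappa+\kappa/S$ and show that the second term cannot be removed in general. Novoselov et al. [5] prove related lower bounds for federated optimization under interpolation. Acceleration is possible under the strong growth condition $\mathbb E\|\nabla\mathcal F_\xi\|^2\le c\|\nabla\mathcal F\|^2$, at a cost of $c\sqrt\kappa$ samples [6]. However, $c$ can be of order $\kappa$ even when $\tilde\kappa=2$.

The closest results concern single-pass regression. Jain et al. [4] treat least squares. Chen, Ding and Fang [7] extend single-pass acceleration to generalized linear prediction, with bounds that also involve the condition number of the scalar loss. Both rely on a fixed data covariance matrix. They use one gradient per sample and moment conditions, whereas we use two gradients per sample and uniform conditions, and allow arbitrary smooth convex losses.

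Variance reduction offers another route. Catalyst [8] and Katyusha [9] attain $N+\sqrt{N\kappa}$ for $N$ clients, but need full passes or per-client tables. Streaming SVRG [10] and Mime [11] use gradient differences on fresh samples, as we do, without an accelerated dependence on $\kappa$. Restricting training to a subsample does not immediately help, because uniform convergence of convex losses can require a sample size that grows with the dimension [12].

We borrow several ideas. These are accelerated proximal iterations [8, 13], nested reference points [14], and recursion with iterative refinement as in Laplacian solvers [15]. d'Aspremont [16] observed that acceleration tolerates gradient errors that are uniformly small over a known feasible set. Our concentration inequality was motivated by Pisier's logarithmic bound on K-convexity [17], although its proof is different and needs no symmetry.

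## 3. Proposed Approach

### 3.1. Preliminaries

**Problem setup.** A client $\xi$ has a loss $\mathcal F_\xi:\mathbb R^d\to\mathbb R$, and we minimize $\mathcal F=\mathbb E_\xi\mathcal F_\xi$. We assume the following.

- **(A1)** Every $\mathcal F_\xi$ is convex and $L$-smooth. The function $\mathcal F$ is $\bar L$-smooth and $\mu$-strongly convex, with minimizer $\theta^*$.
- **(A2)** $\tilde\kappa\mathcal F-\mathcal F_\xi$ is convex for every $\xi$.
- **(A3)** $\sigma_*^2:=\mathbb E\|\nabla\mathcal F_\xi(\theta^*)\|_{Q^{-1}}^2<\infty$, where $Q\succ0$ is any matrix with $\mathcal F(u)-\mathcal F(\theta^*)\ge\frac12\|u-\theta^*\|_Q^2$ for all $u$.

One may always take $Q=\mu I$, and for a quadratic one may take its Hessian. For twice differentiable losses, (A2) reads $\nabla^2\mathcal F_\xi\preceq\tilde\kappa\nabla^2\mathcal F$.

Put $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$. Assumption (A2) always holds with $\tilde\kappa=\kappa$. By decreasing the constants if necessary, we assume $1\le\tilde\kappa\le\kappa$ and $\bar L\le L\le\tilde\kappa\bar L$.

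Each round contacts up to $S$ independently drawn clients. The server uses two operations, each taking $\lceil b/S\rceil$ rounds with new clients:

$$
\mathrm{Grad}(x,b)=\frac1b\sum_{i=1}^b\nabla\mathcal F_{\xi_i}(x),\qquad
\mathrm{Diff}(x,y,b)=\frac1b\sum_{i=1}^b\big(\nabla\mathcal F_{\xi_i}(y)-\nabla\mathcal F_{\xi_i}(x)\big).
$$

**FedACG algorithm.** The server of FedACG broadcasts $\Phi=\theta+\lambda m$, where $m$ is the last change of the model. Each client approximately minimizes $\mathcal F_\xi+\frac\beta2\|\cdot-\Phi\|^2$, and the average of the results is the next model. If this average were the proximal point of $\mathcal F$, the scheme would be an accelerated proximal method. With a small cohort it carries an error, which the momentum amplifies.

### 3.2. Federated optimization with Nested LookAhead (FedNLA)

**Nested lookahead.** We use proximal weights $\mu/2=\beta_0<\dots<\beta_h=12\bar L$. A *level-$\ell$ surrogate* is a function

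$$
P(u)=\mathcal F(u)+\tfrac{\beta_\ell-\beta_0}{2}\|u\|^2+\text{an affine function of }u .
$$

The server represents a surrogate by a pair $(x,r)$, meaning the one with $\nabla P(x)=r$. The routine Look applies the FedACG server update to $P$. Its proximal subproblems are surrogates of the next level, and they are solved recursively.

**Refinement with gradient differences.** Look is less accurate than the calls it makes. The routine Refine restores accuracy by estimating $\nabla P$ at the current solution and calling Look again. Every estimate is formed from the original pair $(x,r)$, so it replaces the previous sampling error.

**Algorithm 1: FedNLA**

```
Input: θ⁰, a bound Δ ≥ F(θ⁰) − F(θ*), accuracy ε ≤ Δ, budget n ≥ 1

for s = 0, …, R−1:
    θ^{s+1} ← Look_0(θ^s, Grad(θ^s, b_0 + ⌈2^{s+1−R} n⌉))
return θ^R if ‖θ^R − θ⁰‖² ≤ 8Δ/μ, and θ⁰ otherwise

Look_ℓ(x, r):
    if ℓ = h: return x − r/β_h
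    y⁰ ← x,  m⁰ ← 0
    for k = 0, …, K_{ℓ+1}−1:
        Φ^k     ← y^k + λ_{ℓ+1} m^k
        y^{k+1} ← Refine_{ℓ+1}(x, r + (β_{ℓ+1} − β_ℓ)(x − Φ^k))
        m^{k+1} ← y^{k+1} − y^k
    return y^{K_{ℓ+1}}

Refine_ℓ(x, r):
    x_1 ← Look_ℓ(x, r)
    for j = 1, …, J_ℓ−1:
        r_j     ← r + (β_ℓ − β_0)(x_j − x) + Diff(x, x_j, b_ℓ)
        x_{j+1} ← Look_ℓ(x_j, r_j)
    return x_{J_ℓ}
```

**Parameters.** Let $\beta_\star=12L/\tilde\kappa\in[12\mu,12\bar L]$. The weights are $\mu/2$, $\beta_\star$, $12\bar L$, and all numbers $\beta_\star2^{\pm1.05^j}$, $j=0,1,\dots$, that lie in $[\mu/2,12\bar L]$, sorted without repetition. Thus $h=O(\ln\ln(16\kappa))$. For $1\le\ell\le h$, set

$$
q_\ell=\frac{\beta_\ell}{\beta_{\ell-1}},\quad
\lambda_\ell=\frac{\sqrt{q_\ell}-1}{\sqrt{q_\ell}+1},\quad
J_\ell=\big\lceil\log_2(320\,h\,q_\ell^{5/2})\big\rceil,\quad
\eta_\ell=2^{-J_\ell},\quad
K_\ell=1+\big\lceil2\sqrt{q_\ell}J_\ell\big\rceil .
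$$

With $\eta_0=1/4$ and sufficiently large universal constants $C_1,C_2$, set

$$
R=\Big\lceil\log_4\frac{32\kappa\Delta}{\epsilon}\Big\rceil,\qquad
\Lambda=C_2\ln\frac{3\kappa\Delta}{\epsilon},\qquad
b_\ell=\Big\lceil C_1\Lambda\,\eta_\ell^{-4}\,\tilde\kappa\min\Big\{1,\frac{\beta_\star}{\beta_\ell}\Big\}\Big\rceil .
$$

### 3.3. Discussion

**The size of $\tilde\kappa$.** Suppose that $\mathcal F_\xi$ is the expectation of a convex loss under a distribution whose density, relative to the pooled distribution, is at most $c$. Then $\tilde\kappa\le c$, whatever the loss.

This covers the label skew used in [2], at the level of expected losses. If clients mix ten common, globally balanced classes, then $\tilde\kappa\le10$ for every Dirichlet parameter and population size. A uniform population of $N$ clients always has $\tilde\kappa\le N$. For least squares, $\tilde\kappa$ is a bound on the leverage.

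A small $\tilde\kappa$ does not make client gradients similar. Take two quadratics minimized at the origin, with Hessians $\left(\begin{smallmatrix}1&\pm\sqrt\mu\\ \pm\sqrt\mu&\mu\end{smallmatrix}\right)$. They have $\tilde\kappa=2$, but at the point $(0,1)$ the ratio $\mathbb E\|\nabla\mathcal F_\xi\|^2/\|\nabla\mathcal F\|^2$ exceeds $1/\mu$.

**Comparison with FedACG.** FedNLA keeps the lookahead, the proximal center and the stateless clients of FedACG. It replaces local training by a recursive call on the server. A Diff round sends two models down and one vector up. Alternatively, each cohort can be kept for two consecutive rounds, with one model per broadcast and the subtraction done by the server.

### 3.4. Convergence analysis of FedNLA

We write $C$ for universal constants, and $\Xi(\kappa)$ for any factor of the form $\exp\big(C(\ln\ln(16\kappa))^2\big)$. Such a factor is $\kappa^{o(1)}$.

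**Theorem 1 (Convergence for strongly convex functions).** *Under (A1)–(A3), the output $\hat\theta$ of FedNLA satisfies*

$$
\mathbb E\,\mathcal F(\hat\theta)-\mathcal F(\theta^*)\le\epsilon+\frac{C\sigma_*^2}{n},
$$

*and the number of rounds is at most*

$$
\Xi(\kappa)\Big(\sqrt{\bar\kappa}+\frac{\sqrt{\kappa\tilde\kappa}}{S}\Big)\ln^2\frac{3\Delta}{\epsilon}+\frac{2n}{S}.
$$

*The algorithm does not need to know $Q$ or $\sigma_*$.*

Since $\kappa\le\tilde\kappa\bar\kappa$, a cohort of $S=\tilde\kappa$ clients gives the full-participation rate $\sqrt{\bar\kappa}$, up to $\Xi$, logarithms and the statistical term.

Each of the three terms is necessary in the worst case, by known results.

- The term $\sqrt{\bar\kappa}$ is the classical first-order lower bound [18], obtained with identical clients.
- For $\kappa\ge CN$, minimizing an average of $N$ functions to high accuracy in high dimension takes $\Omega(\sqrt{N\kappa})$ component evaluations [19, 20]. These instances satisfy (A2) with $\tilde\kappa=N$.
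- The term $\sigma_*^2/n$ is already necessary for estimating a Gaussian mean.

Strong convexity can be dropped.

**Corollary 1 (Convergence for convex functions).** *Assume (A1) without strong convexity, and (A2). Let $\theta^*$ be a minimizer with $\|\theta^0-\theta^*\|\le\varrho$ and $\mathbb E\|\nabla\mathcal F_\xi(\theta^*)\|^2\le\sigma^2$. For $0<\epsilon\le\bar L\varrho^2$, expected suboptimality $C\epsilon$ is attained in at most*

$$
\Xi\Big(\frac{L\varrho^2}{\epsilon}\Big)\bigg(\sqrt{\frac{\bar L\varrho^2}{\epsilon}}+\frac1S\sqrt{\frac{\tilde\kappa L\varrho^2}{\epsilon}}\bigg)+\frac{C\sigma^2\varrho^2}{S\epsilon^2}
$$

*rounds.*

The probabilistic ingredient is the following result. Let $B(u,x)=\mathcal F(u)-\mathcal F(x)-\langle\nabla\mathcal F(x),u-x\rangle$ be the Bregman divergence of $\mathcal F$.

**Theorem 2 (Concentration of gradient differences).** *Assume (A1) and (A2). Fix $x,y\in\mathbb R^d$, $\gamma\in(0,1]$ and $t\ge\ln(3\kappa)$, and let $b\ge C\tilde\kappa t/\gamma^2$. With probability at least $1-2e^{-t}$, the error $w=\mathrm{Diff}(x,y,b)-\nabla\mathcal F(y)+\nabla\mathcal F(x)$ satisfies*

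$$
|\langle w,u-x\rangle|\le\gamma\big(B(u,x)+B(u,y)+B(x,y)+B(y,x)\big)\quad\text{for all }u\in\mathbb R^d .
$$

Uniformity in $u$ matters because all later iterates depend on $w$.

## 4. Conclusion

Lookahead momentum can accelerate convex federated learning with a few stateless clients per round. The number of clients needed is governed by their relative curvature $\tilde\kappa$, with no dependence on the population size or dimension.

The result is a complexity bound: its constants are large, and we report no experiments. It remains open whether the factor $\Xi$ can be removed, and whether one gradient evaluation per client suffices.

## A. Convergence of FedNLA

Let $B_\xi$ be the Bregman divergence of $\mathcal F_\xi$. Then $\mathbb EB_\xi=B$, and $0\le B_\xi\le\tilde\kappa B$ by (A1) and (A2). Expanding the definitions gives

$$
\langle\nabla\mathcal F_\xi(y)-\nabla\mathcal F_\xi(x),u-x\rangle=B_\xi(u,x)-B_\xi(u,y)+B_\xi(x,y).\tag{1}
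$$

Put $D(u,x)=B(u,x)-\frac{\beta_0}{2}\|u-x\|^2$. Since $\beta_0=\mu/2$, we have $B/2\le D\le B$. Every level-$\ell$ surrogate satisfies

$$
P(u)=P(x)+\langle\nabla P(x),u-x\rangle+D(u,x)+\tfrac{\beta_\ell}{2}\|u-x\|^2.\tag{2}
$$

At level $\ell$, call a vector $r$ **$(\delta,\rho)$-small at $x$** if

$$
|\langle r,u-x\rangle|\le\delta D(u,x)+\beta_\ell\rho\,(\|u-x\|+\rho)\quad\text{for all }u .
$$

Call $x$ **$\rho$-good for $P$** if $\nabla P(x)$ is $(\frac12,\rho)$-small at $x$. Both properties persist when the parameters increase. The following facts are immediate.

- **(F1)** When vectors are added or subtracted, their smallness parameters add.
- **(F2)** Every $r$ is $(0,\|r\|/\beta_\ell)$-small.
- **(F3)** A $(\delta,\rho)$-small vector at level $\ell$ is $(\delta,\rho)$-small at level $\ell+1$, and $(\delta,q_\ell\rho)$-small at level $\ell-1$.

For a given level and radius $\rho>0$, write

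$$
W_x(u)=D(u,x)+\beta_\ell\rho(\|u-x\|+\rho).
$$

This weight does not depend on the surrogate. Finally, put $\gamma_\ell=10^{-5}\eta_\ell^2$ and $\delta_\ell=\sum_{k=\ell}^h\eta_k^2/16$, with $\delta_{h+1}=0$. Every $\delta_\ell$ is at most $1/4$.

### A.1. Preliminary Lemmas

**Lemma 1 (Talagrand's inequality, in the form of [21]).** *Let $\mathcal G$ be a countable class of functions with mean zero, variance at most $v$ and absolute value at most $U$. For i.i.d. $\xi_i$, let $Z=\sup_{g\in\mathcal G}\frac1b\sum_{i\le b}g(\xi_i)$. With probability at least $1-e^{-t}$,*

$$
Z\le2\,\mathbb EZ+\sqrt{2vt/b}+4Ut/(3b).
$$

We apply it to linear functions indexed by compact sets, where a countable dense subset gives the same supremum.

**Lemma 2 (inexact lookahead step).** *Let $M$ be $\nu$-smooth and $(\nu/q)$-strongly convex, with $q>1$ and minimizer $u^*$. Define $a\ge0$ by*

$$
a(y,m)^2=\frac{M(y)-M(u^*)}{\nu}+\frac{\|y+(\sqrt q-1)m-u^*\|^2}{2q}.
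$$

*Let $\Phi=y+\frac{\sqrt q-1}{\sqrt q+1}m$. Both $y$ and $\Phi$ lie within $\sqrt{2q}\,a(y,m)$ of $u^*$. If $\|y^+-\Phi+\nabla M(\Phi)/\nu\|\le\tau$, then*

$$
a(y^+,y^+-y)\le\Big(1-\frac1{2\sqrt q}\Big)a(y,m)+\tau .
$$

*Proof.* The distance bound holds for $y$ by strong convexity and for $y+(\sqrt q-1)m$ by definition. The point $\Phi$ lies between them.

For $\tau=0$, the standard potential inequality for Nesterov's constant-momentum method [22, Chapter 4] states that $a(y^+,y^+-y)^2\le(1-q^{-1/2})a(y,m)^2$.

It remains to show that $y^+\mapsto a(y^+,y^+-y)$ is 1-Lipschitz. The square root of each of its two summands is $2^{-1/2}$-Lipschitz in $y^+$. For the first, this follows from $\|\nabla M\|^2\le2\nu(M-M(u^*))$. For the second, the coefficient of $y^+$ inside the norm is $\sqrt q$. $\square$

**Lemma 3 (good points).** *Let $P$ be a level-$\ell$ surrogate with minimizer $u^*$, and let $\beta=\beta_\ell$. If $x$ is $\rho$-good for $P$, then $\|x-u^*\|\le2\rho$ and $P(x)-P(u^*)\le2\beta\rho^2$. If $y$ is also $\rho$-good for $P$, then $W_x\le21W_y$ everywhere.*

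*Proof.* Let $t=\|x-u^*\|$. Adding the expansions (2) at $x$ and at $u^*$ gives

$$
D(u^*,x)+D(x,u^*)+\beta t^2=\langle\nabla P(x),x-u^*\rangle\le\tfrac12D(u^*,x)+\beta\rho(t+\rho).
$$

Hence $t\le2\rho$.

Now take any $u$, and put $t=\|u-x\|$ and $t'=\|u-y\|$. By (2),

$$
\begin{aligned}
P(u)&\ge P(x)+\tfrac12D(u,x)+\tfrac\beta2t^2-\beta\rho(t+\rho),\\
P(u)&\le P(y)+\tfrac32D(u,y)+\tfrac\beta2t'^2+\beta\rho(t'+\rho).
\end{aligned}
$$

The first line gives $P(x)-P(u)\le\frac32\beta\rho^2$, which proves the second claim.

Next use $P(y)-P(x)\le2\beta\rho^2$, $|t-t'|\le4\rho$ and $t'^2-t^2\le2t'(t'-t)\le8\rho t'$. The two lines then give

$$
D(u,x)\le3D(u,y)+\beta\rho(12t'+16\rho).
$$

Adding $\beta\rho(t+\rho)\le\beta\rho(t'+5\rho)$ proves the last claim. $\square$

### A.2. Concentration of gradient differences

*Proof of Theorem 2.* The case $x=y$ is trivial. Otherwise put

$$
E=B(x,y)+B(y,x)>0,\qquad\Psi(u)=B(u,x)+B(u,y),\qquad\mathcal K=\{u:\Psi(u)\le2E\}.
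$$

The function $\Psi$ is convex, and $\mathcal K$ is compact and convex. Let $Z_\pm=\max_{u\in\mathcal K}\pm\langle w,u-x\rangle$ and $G_i=\nabla\mathcal F_{\xi_i}(y)-\nabla\mathcal F_{\xi_i}(x)$.

*Expectation.* Fix a sign. Let $Y\in\mathcal K$ be the maximizer of least norm, and let $Y_i=\mathbb E[Y\mid\xi_1,\dots,\xi_i]$. Independence and the martingale property give

$$
b\,\mathbb EZ_\pm=\pm\sum_i\mathbb E\langle G_i-\mathbb EG_i,Y\rangle=\pm\sum_i\mathbb E\langle G_i,Y_i-Y_{i-1}\rangle .
$$

With $p_i=(x+y+Y_{i-1})/3$, split

$$
G_i=\big[\nabla\mathcal F_{\xi_i}(p_i)-\nabla\mathcal F_{\xi_i}(x)\big]-\big[\nabla\mathcal F_{\xi_i}(p_i)-\nabla\mathcal F_{\xi_i}(y)\big].
$$

For the first bracket, apply Lemma 4 below with $V=(y+Y)/2-x$. In its notation, $p_i=x+\frac23V_{i-1}$ and $Y_i-Y_{i-1}=2(V_i-V_{i-1})$. Convexity gives $B(x+V,x)\le3E/2$. The second bracket is treated in the same way with $x$ and $y$ exchanged. Therefore

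$$
\mathbb EZ_\pm\le48E\sqrt{\tilde\kappa\ln(3\kappa)/b}.
$$

*Deviation.* For $u\in\mathcal K$, identity (1) gives

$$
|\langle G_i,u-x\rangle|\le B_{\xi_i}(u,x)+B_{\xi_i}(u,y)+B_{\xi_i}(x,y).
$$

The right side is at most $3\tilde\kappa E$ and has mean at most $3E$. Lemma 1 thus applies with $U=6\tilde\kappa E$ and $v=9\tilde\kappa E^2$. For large enough $C$, both $Z_\pm$ are at most $\gamma E$ with probability at least $1-2e^{-t}$.

*Extension to all $u$.* Let $s=E/(E+\Psi(u))$. Then $\Psi(x+s(u-x))\le\Psi(x)+s\Psi(u)\le2E$, so this point lies in $\mathcal K$. Hence $s|\langle w,u-x\rangle|\le\gamma E$, which is the claim. $\square$

**Lemma 4.** *Fix $x$ and $E>0$, and let $b\ge\tilde\kappa\ln(3\kappa)$. Let $V$ be any measurable function of $\xi_1,\dots,\xi_b$ with $B(x+V,x)\le E$. Put $V_i=\mathbb E[V\mid\xi_1,\dots,\xi_i]$ and*

$$
A(s)=\sum_{i=1}^b\mathbb E\big\langle\nabla\mathcal F_{\xi_i}(x+sV_{i-1})-\nabla\mathcal F_{\xi_i}(x),\,V_i-V_{i-1}\big\rangle .
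$$

*Then $|A(2/3)|\le8E\sqrt{b\tilde\kappa\ln(3\kappa)}$.*

*Proof.* Translate so that $x=0$, and let $\phi=B(\cdot,0)$. This function is convex and nonnegative, with $\phi(0)=0$. Jensen's inequality gives $\phi(V_i)\le E$, and so $\|V_i\|^2\le2E/\mu$.

For $s\in(0,1]$, the linear terms in the following sum have mean zero, so it telescopes:

$$
\sum_i\mathbb EB(sV_i,sV_{i-1})=\mathbb E\phi(sV)-\phi(sV_0)\le sE.\tag{3}
$$

Take $s,s'\in(0,1]$. Apply (1) to the points $sV_{i-1}$, $s'V_{i-1}$ and $u=sV_i$, and drop the negative term:

$$
s\big(A(s')-A(s)\big)\le\sum_i\mathbb EB_{\xi_i}(sV_i,sV_{i-1})+\sum_i\mathbb EB_{\xi_i}(sV_{i-1},s'V_{i-1}).
$$

The first sum is at most $\tilde\kappa sE$, by $B_\xi\le\tilde\kappa B$ and (3). In the second sum both points are independent of $\xi_i$, so $B_{\xi_i}$ may be replaced by $B$. Writing $\varphi_i(s)=\phi(sV_{i-1})$, we have

$$
B(sV_{i-1},s'V_{i-1})\le(s-s')\big(\varphi_i'(s)-\varphi_i'(s')\big).
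$$

Thus

$$
A(s')-A(s)\le\tilde\kappa E+\frac{|s-s'|}{s}\sum_i\mathbb E\,|\varphi_i'(s)-\varphi_i'(s')|.\tag{4}
$$

Let $\alpha=\sqrt{\tilde\kappa\ln(3\kappa)/b}\le1$ and $s_k=\frac23(1+\alpha)^{-k}$. Let $m=\lceil2\ln(3\kappa)/\alpha\rceil$, so that $m\le3\ln(3\kappa)/\alpha$ and $s_m\le1/\kappa$.

Apply (4) in both directions to each pair $s_k,s_{k+1}$. On $[0,1]$ the derivative $\varphi_i'$ is nonnegative and nondecreasing, and $\varphi_i'(2/3)\le3\varphi_i(1)\le3E$. Its increments telescope, which gives

$$
|A(s_0)-A(s_m)|\le m\tilde\kappa E+3\alpha bE\le6E\sqrt{b\tilde\kappa\ln(3\kappa)}.
$$

Finally, smoothness and the orthogonality of martingale increments give

$$
|A(s_m)|\le Ls_m\sqrt{2E/\mu}\,\sum_i\mathbb E\|V_i-V_{i-1}\|\le Ls_m\frac{2E}{\mu}\sqrt b\le2E\sqrt b.\qquad\square
$$

### A.3. Convergence of FedNLA for convex functions

*Proof of Theorem 1.* We use Lemmas 5–7, which are proved afterwards.

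*Number of rounds.* Each outer stage makes at most

$$
\prod_{k=1}^\ell K_kJ_k\le\sqrt{\beta_\ell/\beta_0}\,\prod_{k=1}^\ell4J_k^2\le\Xi(\kappa)\sqrt{\beta_\ell/\beta_0}\tag{5}
$$

calls to Diff at level $\ell$. Here we used $J_k\le C\ln(16\kappa)$ and $h\le C\ln\ln(16\kappa)$. Each call takes at most $1+b_\ell/S$ rounds.

Let $\omega_\ell=\max\{\beta_\ell/\beta_\star,\beta_\star/\beta_\ell\}$. Two consecutive weights lie in one cell of the grid $\{\beta_\star\}\cup\{\beta_\star2^{\pm1.05^j}\}$. The two central cells have endpoint ratio 2. Any other cell has endpoint ratio $(2^{1.05^j})^{1/20}$, with $\omega_\ell\ge2^{1.05^j}$ on it. Hence $q_\ell\le2\omega_\ell^{1/20}$, and

$$
\eta_\ell^{-4}\le(640h)^4q_\ell^{10}\le Ch^4\sqrt{\omega_\ell}.
$$

Since $\min\{1,\beta_\star/\beta_\ell\}\sqrt{\beta_\ell}=\sqrt{\beta_\star/\omega_\ell}$, it follows that

$$
b_\ell\sqrt{\beta_\ell/\beta_0}\le C\Lambda h^4\tilde\kappa\sqrt{\beta_\star/\beta_0}\le C\Lambda h^4\sqrt{\kappa\tilde\kappa}.
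$$

Also $\beta_\ell/\beta_0\le24\bar\kappa$. The calls to Grad take at most $R(2+b_0/S)+2n/S$ rounds in total, and $b_0\le C\Lambda\tilde\kappa\le C\Lambda\sqrt{\kappa\tilde\kappa}$. Summing over levels and stages gives the stated bound.

*The accurate event.* At stage $s$, write the error of Grad as $w_s+\zeta_s$. Here $\zeta_s$ is the batch mean of $\nabla\mathcal F_\xi(\theta^*)$, and $w_s$ is the error that the same batch would make in $\mathrm{Diff}(\theta^*,\theta^s,\cdot)$.

Let $\mathcal A$ be the event that all these batches, and all batches used by Diff, are accurate in the sense of Lemma 5. The two points of a batch are fixed before its clients are drawn. By (5), there are at most $CR\kappa$ batches. For large enough $C_2$, a union bound therefore gives

$$
\Pr(\mathcal A^c)\le\frac{\epsilon}{18\kappa\Delta}.
$$

*Contraction.* The function $\mathcal F$ is a level-0 surrogate. Define

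$$
\rho_0=\frac{\sqrt{2L\Delta}}{\beta_0},\qquad
\rho_{s+1}=\frac{\rho_s}{2}+\frac{\|\zeta_s\|_{Q^{-1}}}{4\gamma_0\sqrt{\beta_0}} .
$$

We claim that on $\mathcal A$, the vector $\nabla\mathcal F(\theta^s)$ is $(\delta_0,\rho_s)$-small at $\theta^s$. For $s=0$ this follows from (F2).

Suppose that it holds for $s$, and put $\rho=4\rho_{s+1}\ge2\rho_s$. Both $\theta^*$ and $\theta^s$ are $\rho$-good for $\mathcal F$, so accuracy of the batch gives $|\langle w_s,u-\theta^*\rangle|\le\gamma_0W_{\theta^*}(u)$. By (A3) and $B\le2D$,

$$
|\langle\zeta_s,u-\theta^*\rangle|\le2\|\zeta_s\|_{Q^{-1}}\sqrt{D(u,\theta^*)}\le\gamma_0D(u,\theta^*)+\frac{\|\zeta_s\|_{Q^{-1}}^2}{\gamma_0}\le\gamma_0W_{\theta^*}(u).
$$

Apply Lemma 6 with $x=\theta^*$, $y=\theta^s$, $w=w_s+\zeta_s$ and $\rho'=\rho/2$. Its hypothesis on Look holds by Lemma 7. The resulting radius is $\rho/8+5\rho/64\le\rho/4=\rho_{s+1}$, which proves the claim.

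*Final error.* We have $\mathbb E\|\zeta_s\|_{Q^{-1}}^2\le2^{R-1-s}\sigma_*^2/n$ and $\beta_0\rho_0^2=4\kappa\Delta$. Minkowski's inequality gives

$$
\big(\mathbb E\,\beta_0\rho_R^2\big)^{1/2}\le2^{-R}\sqrt{4\kappa\Delta}+\frac{\sigma_*}{4\gamma_0\sqrt n}\sum_{j\ge0}2^{-j/2}.
$$

Hence $\mathbb E[2\beta_0\rho_R^2]\le\epsilon/2+C\sigma_*^2/n$. On $\mathcal A$, Lemma 3 bounds the suboptimality of $\theta^R$ by $2\beta_0\rho_R^2$.

Recall that $\|\theta^0-\theta^*\|\le\sqrt{2\Delta/\mu}$. The algorithm therefore replaces $\theta^R$ by $\theta^0$ only when the suboptimality of $\theta^R$ exceeds $\Delta$, so the replacement never increases the error. The output always lies within $3\sqrt{2\Delta/\mu}$ of $\theta^*$, and its suboptimality is at most $9\kappa\Delta$. Thus $\mathcal A^c$ contributes at most $\epsilon/2$. $\square$

**Lemma 5 (accurate batches).** *Fix a level $\ell$ and points $x,y$. Let $w$ be the error of $\mathrm{Diff}(x,y,b)$, where $b\ge b_\ell$. With probability at least $1-2e^{-\Lambda}$, the batch is accurate in the following sense. For every $\rho>0$ such that $x$ and $y$ are $\rho$-good for a common level-$\ell$ surrogate,*

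$$
|\langle w,u-x\rangle|\le\gamma_\ell W_x(u)\quad\text{for all }u .
$$

*Proof.* Write $\beta=\beta_\ell$, and define $E$, $\Psi$ and $G_i$ as in Section A.2. For any such $\rho$, Lemma 3 gives $\|x-y\|\le4\rho$ and $D(y,x)\le W_x(y)\le21W_y(y)=21\beta\rho^2$. The same holds with $x$ and $y$ exchanged. Therefore

$$
E\le84\beta\rho^2,\qquad E+\Psi(u)\le128\,W_x(u).
$$

If $\beta\le\beta_\star$, apply Theorem 2 with $\gamma=\gamma_\ell/128$ and $t=\Lambda$.

If $\beta>\beta_\star$, then $b\ge C_1\Lambda\eta_\ell^{-4}L/\beta$. Smoothness gives $\|G_i\|\le L\|x-y\|$, and co-coercivity gives $\mathbb E\|G_i\|^2\le L\,\mathbb E\langle G_i,y-x\rangle=LE$. Lemma 1, applied to linear functions indexed by the unit ball, shows that with probability at least $1-e^{-\Lambda}$,

$$
\|w\|\le C\Big(\sqrt{LE\Lambda/b}+L\|x-y\|\Lambda/b\Big).
$$

For large enough $C_1$, the right side is at most $\gamma_\ell\beta\rho$, which suffices. In both cases the event does not depend on $\rho$ or on the surrogate. $\square$

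The remaining arguments are deterministic. They concern two properties of a call at level $\ell$ with input $(x,r)$. Let $P$ be the surrogate with $\nabla P(x)=r$, and let $x^+$ be the output.

- **(L$_\ell$)** For Look: whenever $x$ is $\rho$-good for $P$, the vector $\nabla P(x^+)$ is $(\delta_{\ell+1},\rho/4)$-small at $x^+$.
- **(R$_\ell$)** For Refine: whenever $x$ is $\rho$-good for $P$, the vector $\nabla P(x^+)$ is $(\delta_\ell,\eta_\ell\rho)$-small at $x^+$.

**Lemma 6 (a call with an estimated gradient).** *Assume (L$_\ell$). Let $x$ be $\rho$-good for a level-$\ell$ surrogate $P$, and let $\nabla P(y)$ be $(\delta_\ell,\rho')$-small at $y$, with $\rho'\le\rho/2$. Suppose that $|\langle w,u-x\rangle|\le2\gamma_\ell W_x(u)$ for all $u$. Then at $y^+=\mathrm{Look}_\ell(y,\nabla P(y)+w)$, the vector $\nabla P(y^+)$ is $(\delta_\ell,\ \rho'/4+5\eta_\ell\rho/16)$-small.*

*Proof.* All weights $W$ use the radius $\rho$. Let $z$ be any point with $W_x\le21^2W_z$. Since $W_z(z)\le W_z(u)$,

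$$
|\langle w,u-z\rangle|\le2\gamma_\ell\big(W_x(u)+W_x(z)\big)\le1764\gamma_\ell W_z(u)\le\frac{\eta_\ell^2}{16}W_z(u).
$$

Consequently,

$$
w\text{ is }(\eta_\ell^2/16,\ \eta_\ell\rho/4)\text{-small at }z.\tag{6}
$$

Both $x$ and $y$ are $\rho$-good for $P$, so $W_x\le21W_y$ and (6) holds at $y$. Thus $y$ is $(\rho'+\eta_\ell\rho/4)$-good for $P'=P+\langle w,\cdot\rangle$, which is the surrogate passed to Look.

By (L$_\ell$), the vector $\nabla P'(y^+)$ is $(\delta_{\ell+1},\ \rho'/4+\eta_\ell\rho/16)$-small at $y^+$. Now $y$ and $y^+$ are both $\rho$-good for $P'$. Hence $W_x\le21W_y\le21^2W_{y^+}$, and (6) holds at $y^+$. Subtracting $w$ and using (F1) finishes the proof. $\square$

**Lemma 7 (the recursion).** *If all batches used by Diff are accurate, then (L$_\ell$) holds for $0\le\ell\le h$, and (R$_\ell$) holds for $1\le\ell\le h$.*

*Proof.* We argue by downward induction on $\ell$.

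*Proof of (L$_h$).* Test the smallness of $r$ at $u=x+\rho r/\|r\|$, assuming $r\ne0$. This gives $\|r\|\le\bar L\rho/4+2\beta_h\rho\le3\beta_h\rho$. For $x^+=x-r/\beta_h$, equation (2) shows that $\nabla P(x^+)$ is the gradient of $D(\cdot,x)$ at $x^+$. Its norm is at most

$$
\bar L\|x^+-x\|\le3\bar L\rho=\beta_h\rho/4 .
$$

Now apply (F2).

*(L$_\ell$) implies (R$_\ell$).* We show that $\nabla P(x_j)$ is $(\delta_\ell,2^{-j}\rho)$-small at $x_j$ for $1\le j\le J_\ell$. The case $j=1$ follows from (L$_\ell$).

Suppose that the claim holds for some $j<J_\ell$. Then $x$ and $x_j$ are $\rho$-good for $P$, and $r_j-\nabla P(x_j)$ is the error of an accurate batch. Apply Lemma 6 with $\rho'=2^{-j}\rho$. Since $\eta_\ell\le2^{-j-1}$, the new radius is at most $(\frac14+\frac5{32})2^{-j}\rho\le2^{-j-1}\rho$.

*(R$_{\ell+1}$) implies (L$_\ell$).* Write $q,\eta,K$ for the parameters of level $\ell+1$, and put $\nu=\beta_{\ell+1}-\beta_\ell$. The Moreau envelope

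$$
M(\Phi)=\min_u\Big\{P(u)+\frac\nu2\|u-\Phi\|^2\Big\}
$$

is $\nu$-smooth and $(\nu/q)$-strongly convex. It has the same minimizer $u^*$ as $P$, and the minimum above is attained at $\Phi-\nabla M(\Phi)/\nu$.

Let $a_k=a(y^k,m^k)$ as in Lemma 2. Lemma 3 gives $a_0\le\|x-u^*\|\le2\rho$.

Suppose that $a_k\le2\rho$. The surrogate passed to Refine is $P_k=P+\frac\nu2\|\cdot-\Phi^k\|^2$. By (F1)–(F3), the point $x$ is good for $P_k$ at level $\ell+1$ with radius

$$
\rho+\|x-\Phi^k\|\le3\rho+\sqrt{2q}\,a_k\le6\sqrt q\,\rho .
$$

By (R$_{\ell+1}$),

$$
\nabla P_k(y^{k+1})\text{ is }(\delta_{\ell+1},\ 6\eta\sqrt q\,\rho)\text{-small at }y^{k+1}\text{ at level }\ell+1.\tag{7}
$$

Lemma 3 places $y^{k+1}$ within $12\eta\sqrt q\,\rho$ of the minimizer of $P_k$. Lemma 2 then gives

$$
a_{k+1}\le\Big(1-\frac1{2\sqrt q}\Big)a_k+12\eta\sqrt q\,\rho .
$$

Since $\eta\le1/(12q)$, the bound $a_k\le2\rho$ is preserved. Unrolling the recursion yields

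$$
a_k\le2\rho e^{-k/(2\sqrt q)}+24\eta q\rho\le26\eta q\rho\qquad\text{for }k\in\{K-1,K\}.
$$

Therefore $\|y^K-\Phi^{K-1}\|\le\sqrt{2q}\,(a_K+a_{K-1})\le74\eta q^{3/2}\rho$.

Finally,

$$
\nabla P(y^K)=\nabla P_{K-1}(y^K)-\nu\,(y^K-\Phi^{K-1}).
$$

By (7), (F1)–(F3) and $\nu/\beta_\ell\le q$, this vector is $(\delta_{\ell+1},\,80\eta q^{5/2}\rho)$-small at $y^K$ at level $\ell$. The choice of $\eta$ makes the radius at most $\rho/4$. $\square$

*Proof of Corollary 1.* Let $\mu=\epsilon/\varrho^2$, and add $\frac\mu2\|\cdot-\theta^0\|^2$ to every client loss. This preserves (A2) and at most doubles $L$ and $\bar L$. Run FedNLA on the resulting objective $\mathcal F^\mu$, with $\Delta=\bar L\varrho^2$ and $n=1+\sigma^2\varrho^2/\epsilon^2$.

Repeat the proof of Theorem 1 with one change to the contraction step. Use the unregularized minimizer $\theta^*$ as the reference point, and let $\zeta_s$ be the batch mean of the unregularized gradients there. By (F2), $\theta^*$ is $2\varrho$-good for $\mathcal F^\mu$. Choose

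$$
\rho=4\rho_{s+1}=2\rho_s+2\varrho+\frac{\|\zeta_s\|}{\gamma_0\beta_0}.
$$

The Cauchy–Schwarz inequality gives $|\langle\zeta_s,u-\theta^*\rangle|\le\gamma_0W_{\theta^*}(u)$, so the induction goes through as before. The final estimate becomes

$$
\mathbb E\,\mathcal F^\mu(\hat\theta)-\min\mathcal F^\mu\le\epsilon+C\mu\varrho^2+\frac{C\sigma^2}{\mu n}\le C\epsilon .
$$

Removing the regularizer costs at most $\mu\varrho^2/2=\epsilon/2$. The number of rounds is that of Theorem 1, with the logarithms absorbed into $\Xi$. $\square$
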